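\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\one}{\mathbf 1}
\newcommand{\un}[1]{\langle #1\rangle}
\allowdisplaybreaks

\begin{document}

\title{Bivariate Orthounimodal Distributionally Robust Optimization: Sharp Step Counts and the Size of Worst-Case Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how far the finite-dimensional reduction of bivariate orthounimodal distributionally robust optimization can be compressed. The problem is to maximize the probability of an epigraph over coordinatewise non-increasing densities, subject to $n$ constraints on box probabilities and to bounds on the marginal densities at the mode. Lam, Liu and Zhang reduced it to mixtures of $n+3$ staircases with $12n+3$ steps each. We show that $n+1$ steps suffice, and that with $n$ steps the optimal value can fall from nearly one to nearly zero. We then count the rectangles needed to describe densities that approach the optimal value. For general epigraphs the worst-case order is $n^2$. If the boundary of the epigraph has a bounded number of monotone pieces, as for a half-plane, the worst-case order is $n^{3/2}$. For every number of pieces we determine the order up to a logarithmic factor. The upper bounds use disjoint rectangles, while the lower bounds allow overlaps and signed weights. Our main tool replaces a monotone $p\times q$ matrix by one with $O(p+q)$ constant rectangular pieces, the same marginals and compatible border values.
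\end{abstract}

\noindent{\small\textbf{\textit{Keywords---}} orthounimodality, distributionally robust optimization, shape constraint, moment problem, lower bound}

\section{Introduction}

Shape-constrained distributionally robust optimization (DRO) bounds a probability by maximizing it over all distributions that have a given shape and agree with finitely many estimates. Exact solution methods rest on reduction theorems, which confine the search to distributions with a short description. Usually the length of this description is linear in the number $n$ of constraints: one mixes about $n$ elementary distributions, and each has a fixed number of parameters.

Orthounimodality (OU) asks that the density decrease in each coordinate away from the mode. \citet{LLZ} proposed it as a model for multivariate tails. Its elementary distributions form an infinite-dimensional family, so the usual count does not apply. In two dimensions, with $n$ box constraints and an epigraph as the target event, their Theorem~2 nevertheless gives an exact reduction to mixtures of $n+3$ uniform distributions on staircases with $12n+3$ steps. The resulting program has about $24n^2$ variables. We ask how much of this size is necessary.

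Our first answer concerns a single staircase. The number $12n+3$ can be replaced by $n+1$, and for no $n\ge1$ can it be replaced by $n$, even approximately (Theorem~\ref{thm:steps}).

Our second and main answer concerns the whole density. Staircases can share steps, so a list of staircases may be a wasteful description. Let $N(n,k)$ be the least number such that histograms with this many rectangular bins give the exact optimal value whenever the boundary of the target has at most $k$ monotone pieces. Theorem~\ref{thm:main} shows that, up to absolute constants,
\begin{equation}\label{eq:intro}
n^{3/2}+n\min(k,n)\ \lesssim\ N(n,k)\ \lesssim\ \min\{n^2,\ n^{3/2}+kn\log n\}.
\end{equation}
Thus quadratic size is unavoidable in the generality of \citet{LLZ}. For half-planes, which are the targets in their experiments, the correct order is $n^{3/2}$. A linear number of rectangles is not enough for any target, because $n$ box constraints can force order $n^{3/2}$ rectangles on every feasible density.

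The exponent $3/2$ has a geometric source. The sides of the boxes generate a grid with order $n^2$ cells, but the boxes have only $4n$ corners. The grid can therefore be cut into $O(n)$ blocks, each with $O(\sqrt n)$ rows and columns and with no corner inside. Within such a block the box constraints see only the two marginals. We prove that the density on a block can then be simplified until its size is proportional to the number of rows and columns, without breaking monotonicity across blocks. Conversely, $O(n)$ constraints can force this much complexity in every block at once.

Section~\ref{sec:motivation} states the problem and discusses earlier work. Section~\ref{sec:steps} determines the number of steps. Sections~\ref{sec:lower} and~\ref{sec:upper} establish the two sides of \eqref{eq:intro}. All proofs are in the Appendix.

\section{Motivation}\label{sec:motivation}

\subsection{Formulation}

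We place the mode at the origin and call a nonnegative function on $[0,\infty)^2$ OU if it is non-increasing in each variable. All rectangles have sides parallel to the axes. Let $B_1,\dots,B_n$ be rectangles, possibly unbounded, which we call the \emph{boxes}. Let $S=\{(x,y):y\ge g(x)\}$, where $g:[0,\infty)\to[0,\infty]$ is measurable. The bivariate problem of \citet{LLZ} is
\begin{equation}\label{eq:dro}
\begin{array}{ll}
\sup & \int_S f\\[2pt]
\text{subject to} & \int f=c,\qquad f_X(0)\le u_X,\qquad f_Y(0)\le u_Y,\\[2pt]
& a_i\le\int_{B_i}f\le b_i,\quad i=1,\dots,n,\\[2pt]
& f\text{ is OU}.
\end{array}
\end{equation}
Here $f_X(0)=\int_0^\infty f(0,y)\,dy$ and $f_Y(0)=\int_0^\infty f(x,0)\,dx$, and $c,u_X,u_Y$ are positive and finite. The problem is homogeneous in $f$ and the right-hand sides, so examples with $c>1$ can be rescaled to any tail mass. We say that $g$ has \emph{$k$ monotone pieces} if $[0,\infty)$ can be divided into at most $k$ intervals, on the interior of each of which $g$ is monotone.

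\begin{definition}[Domination]
An OU function $f'$ \emph{dominates} $f$ if it has the same total mass and box masses as $f$, and
\[
f'_X(0)\le f_X(0),\qquad f'_Y(0)\le f_Y(0),\qquad \textstyle\int_Sf'\ge\int_Sf .
\]
\end{definition}

If every feasible density is dominated by a member of some class, then restricting \eqref{eq:dro} to that class preserves the optimal value. It also preserves attainment when the supremum is attained.

\begin{definition}[Staircases, histograms and size]
A \emph{staircase with $r$ steps} is a set $\bigcup_{l=1}^r[0,x_l)\times[0,y_l)$ with finite $0<x_1<\dots<x_r$ and $y_1>\dots>y_r>0$. A \emph{histogram with $N$ bins} is a function that is constant on each of $N$ disjoint bounded rectangles $[x,x')\times[y,y')$ and zero elsewhere. The \emph{size} of $f$ is the least $N$ such that $f$ is almost everywhere a real linear combination of $N$ indicators of rectangles, and is infinite if there is no such $N$.
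\end{definition}

The size is at most the number of bins of a histogram, and at most the total number of steps in a mixture of staircases. We write $|R|$ for area and $\un R=\one_R/|R|$ for the uniform density on $R$. Constants in $O(\cdot)$ are absolute.

\subsection{Existing Reductions and Their Limits}

The classical bounds on the number of mixture components are due to \citet{Richter} and \citet{Winkler}. Mixture representations are used for shape-constrained probability bounds by \citet{Popescu} and \citet{VanParys}. Under block unimodality, for example, the components are uniform on rectangles, so densities of size $O(n)$ suffice.

For OU, the closest work is \citet{LLZ}, who also observe that their step count can be lowered when sides of the boxes lie on the axes or at infinity. \citet{LLS} treat more general objectives and dimensions by sampling, and obtain consistent approximations. \citet{YY} show that extreme monotone functions under $m$ linear constraints are mixtures of at most $m+1$ indicators of nested sets. For two-dimensional marginals under one constraint, they show further that the two sets differ by a rectangle. A bound on the number of level sets does not by itself control the number of their corners, which is what governs the size.

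We borrow three ideas. Averaging and local mass transfers that preserve marginals appear in the construction of monotone densities with given marginals by \citet{GKRS}. Our first lower bound uses an additive function to certify uniqueness, as in the work of \citet{FLRS} on sets determined by their projections. Cutting the plane into blocks that every box meets in a strip is the device of \citet{OY} for Klee's measure problem. The main new step is the simplification of a monotone function inside such a block (Proposition~\ref{prop:local}).

\section{The Sharp Number of Steps}\label{sec:steps}

We begin with a consequence of Richter's theorem.

\begin{lemma}\label{lem:levels}
Every feasible $f$ is dominated by a positive combination of the indicators of at most $n+4$ of its level sets $\{f>t\}$, $t>0$. These sets are bounded.
\end{lemma}

Along a vertical line, $f$ decreases and $\one_S$ increases. Averaging $f$ vertically between consecutive ordinates of the boxes therefore cannot lower the objective.

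\begin{lemma}\label{lem:rows}
Let $f$ be feasible. There are $0=y_0<\dots<y_q=H$ with $q\le2n+1$, where $y_1,\dots,y_{q-1}$ are the positive finite ordinates of the sides of the boxes, such that $f$ is dominated by a positive combination of indicators of at most $n+4$ nested staircases with heights in $\{y_1,\dots,y_q\}$. This combination is a histogram with at most $(2n+1)(n+4)$ bins.
\end{lemma}

Each box contributes two possible heights here. A theorem of the alternative shows that, in any one staircase, a box needs to account for only one step.

\begin{theorem}\label{thm:steps}
For problem \eqref{eq:dro} with $n\ge1$, the following hold.
\begin{description}
\item[(1)] Every feasible density is dominated by a positive combination of indicators of at most $n+3$ nested staircases, each with at most $n+1$ steps.
\item[(2)] For every $\varepsilon\in(0,1)$ there is an instance with $c=1$ and monotone $g$ whose optimal value is at least $1-\varepsilon$, while every feasible mixture of uniform densities on staircases with at most $n$ steps has objective value at most $\varepsilon$. The number of components is unrestricted here.
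\end{description}
\end{theorem}

In particular, the nonlinear program of \citet{LLZ} remains exact with $(n+3)(2n+3)$ variables in place of $(n+3)(24n+7)$.

\section{Lower Bounds on the Size}\label{sec:lower}

In this section $Q_{ij}=[i,i+1)\times[j,j+1)$ for integers $i,j\ge0$, and $f_{ij}=\int_{Q_{ij}}f$. If $f$ is OU, then $f_{ij}$ is non-increasing in both indices. We identify a finite array $(F_{ij})$ with the function that equals $F_{ij}$ on $Q_{ij}$ and vanishes elsewhere. Its \emph{mixed differences} are the numbers $F_{ij}-F_{i+1,j}-F_{i,j+1}+F_{i+1,j+1}$ for which all four entries belong to the array.

\begin{lemma}\label{lem:mixed}
Let $F$ be an integer array with $D$ nonzero mixed differences. If $|f_{ij}-F_{ij}|\le1/5$ throughout the array, then $f$ has size at least $D/16$.
\end{lemma}

For the first construction, fix $m\ge2$ and put
\begin{equation}\label{eq:F}
F_{ij}=2m-\lfloor(i+j)/m\rfloor,\qquad 0\le i,j<m^2 .
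\end{equation}
Divide this array into $m^2$ square \emph{rooms} of $m\times m$ cells. In each room $F$ takes two values, separated by a diagonal staircase. As boxes, take the $m^2$ rows and $m^2$ columns of the array, together with the lower-left and upper-right cells of every room. The two cells confine the density in a room between two values. The rows and columns then determine all the staircases simultaneously.

\begin{proposition}\label{prop:rooms}
Require each of these $n=4m^2$ boxes to have mass within $\delta=1/(40m^5)$ of its mass under $F$, and let $c=\int F$, $u_X\ge F_X(0)$, $u_Y\ge F_Y(0)$. Then $F$ is feasible, and every feasible density has size at least $(m^2-1)(2m-1)/16$.
\end{proposition}

This bound has order $n^{3/2}$ and does not involve the target. A target with many pieces can force more.

\begin{proposition}\label{prop:target}
For $2\le k\le m$ there is an instance with at most $2m$ boxes and a function $g$ with $k$ monotone pieces in which the supremum is attained, and every feasible density with objective value within $1/(20m)$ of it has size at least $(k-1)(m-1)/16$.
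\end{proposition}

Taking $k=m$ shows that a reduction to staircases that is exact for all epigraphs must allow order $n^2$ steps in total.

\section{Reduction to Small Histograms}\label{sec:upper}

\subsection{Replacement within a Block}\label{sec:local}

A \emph{block} $Q$ is a rectangle divided into $p$ columns and $q$ rows of arbitrary positive widths and heights. A function that is constant on its cells is written as a matrix $(f_{ij})$, where $i=1,\dots,p$ counts columns from the left and $j=1,\dots,q$ counts rows from the bottom. We call the matrix \emph{monotone} if it is non-increasing in both indices.

\begin{definition}[Replacement]
A \emph{replacement} of a monotone matrix $f$ is a monotone matrix $h$ that has the same integral as $f$ over each row and each column, and satisfies the \emph{border inequalities}
\[
h_{1j}\le f_{1j},\qquad h_{i1}\le f_{i1},\qquad h_{pj}\ge f_{pj},\qquad h_{iq}\ge f_{iq}\qquad\text{for all }i,j.
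\]
\end{definition}

Suppose $f$ is the restriction to $Q$ of an OU density. By the border inequalities, substituting $h$ for $f$ on $Q$ keeps the density OU and does not increase its values on the axes.

\begin{proposition}\label{prop:local}
Every monotone $p\times q$ matrix has a replacement that is a histogram with $O(p+q)$ bins.
\end{proposition}

We select the replacement by linear programming. Having few level sets is not enough, since each could have many corners. We therefore choose objectives that penalize corners, and the right choice depends on where the level curves enter and leave the block.

We may assume that $f$ is not constant. After subtracting a constant and possibly exchanging the axes, we may also assume that $f_{pq}=0$ and $f_{1q}\le f_{p1}$. Grid lines are named by their indices $0,\dots,p$ and $0,\dots,q$, while integrals refer to the true geometry. For $0<t<f_{11}$, define the \emph{window} $W_t=[i_t^-,i_t^+]\times[j_t^-,j_t^+]$ by
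\begin{align*}
i_t^-&=\#\{i:f_{iq}>t\},& i_t^+&=\#\{i:f_{i1}>t\},\\
j_t^-&=\#\{j:f_{pj}>t\},& j_t^+&=\#\{j:f_{1j}>t\}.
\end{align*}
A downward closed set of cells is \emph{$t$-admissible} if it has at most $i_t^+$ cells in the first row, at most $j_t^+$ in the first column, at least $i_t^-$ in the last row, and at least $j_t^-$ in the last column. For a monotone $h$ with values in $[0,f_{11}]$, the border inequalities say exactly that $\{h>t\}$ is $t$-admissible for every $t$.

Note that $i_t^->0$ implies $j_t^+=q$, and $j_t^->0$ implies $i_t^+=p$. So the upper-left and lower-right vertices of $W_t$ lie on $\partial Q$. The $t$-admissible sets correspond bijectively to the grid paths that join these two vertices by moving right and down. The edges of the path that are interior to $Q$ are those separating the set from its complement. A \emph{segment} of a path is a maximal straight piece. An \emph{inner corner} is a turn from down to right, and an \emph{outer corner} is a turn from right to down.

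We next group the levels so that the windows in a group meet a common horizontal line.

\begin{lemma}\label{lem:layers}
There are $r\ge1$, thresholds $f_{11}=\theta_0\ge\theta_1>\dots>\theta_r\ge\theta_{r+1}=0$, each a value of $f$ on a border cell, and integers $0=\pi_0<\dots<\pi_r=q$ with the following properties. Call $(\theta_{\ell+1},\theta_\ell)$ \emph{layer $\ell$}, and the horizontal line $\pi_\ell$ its \emph{pivot}.
\begin{description}
\item[(1)] In layer $0$, $i_t^-=j_t^-=0$. In layer $r$, $i_t^+=p$ and $j_t^+=q$.
\item[(2)] In layer $\ell$ with $0<\ell<r$, we have $i_t^-=0$, $i_t^+=p$ and $\pi_{\ell-1}\le j_t^-\le\pi_\ell\le j_t^+\le\pi_{\ell+1}$.
\item[(3)] If $1\le\ell\le r$ and $f_{pj}<\theta_\ell<f_{1j}$, then $\pi_{\ell-2}<j\le\pi_\ell$, where $\pi_{-1}=0$.
\end{description}
\end{lemma}

Let $\mathcal P$ be the polytope of tuples $(h^0,\dots,h^r)$ of monotone matrices such that $0\le h^\ell\le\theta_\ell-\theta_{\ell+1}$ and $h=\sum_\ell h^\ell$ is a replacement of $f$. Every replacement $h$, including $f$ itself, gives a point of $\mathcal P$ through its slices
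\begin{equation}\label{eq:slices}
h^\ell=\min\{(h-\theta_{\ell+1})_+,\ \theta_\ell-\theta_{\ell+1}\}.
\end{equation}
First maximize $\sum_\ell\ell\int h^\ell$ over $\mathcal P$. Then successively maximize the moments
\[
M_{\ell j}=\int_{\text{row }j}x\,h^\ell(x,y)\,dx\,dy ,
\]
each over the maximizers found so far. Use any order in which, within each layer $\ell$, rows with larger distance $|j-\frac12-\pi_\ell|$ from the pivot come first. The final maximizers form a face of $\mathcal P$. Choose a vertex of this face and call its sum $h$ the \emph{selected replacement}. For a given sum, the first objective is uniquely maximized by \eqref{eq:slices}, so the chosen vertex satisfies \eqref{eq:slices}.

A \emph{plateau} of $h$ is a maximal edge-connected set of cells on which $h$ is constant.

\begin{lemma}\label{lem:plateaus}
The selected replacement has at most $5(p+q)$ plateaus.
\end{lemma}

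Remove from $(0,f_{11})$ all values of $h$ and all values of $f$ on border cells. Let $\mathcal T$ contain one point from each remaining interval, so that $\#\mathcal T=O(p+q)$. For $t\in\mathcal T$, let $\gamma_t$ be the path of $K_t=\{h>t\}$ in $W_t$. The next lemma is the key restriction on these paths. We write $A<P$ if both coordinates of $A$ are strictly smaller than those of $P$.

\begin{lemma}\label{lem:exchange}
Let $t,t'\in\mathcal T$ lie in the same layer. Let $A$ be an inner corner of $\gamma_t$ and $P$ an outer corner of $\gamma_{t'}$, with $A<P$ and $A,P\in W_t\cap W_{t'}$. Then neither of the following can hold.
\begin{description}
\item[(a)] $A$ is on or above the pivot, and $\gamma_{t'}$ has a vertical segment with abscissa strictly between those of $A$ and $P$.
\item[(b)] $P$ is on or below the pivot, and $\gamma_t$ has a vertical segment with abscissa strictly between those of $A$ and $P$.
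\end{description}
\end{lemma}

Proposition~\ref{prop:local} follows by using Lemma~\ref{lem:exchange} to charge the corners of $h$ to grid lines, plateaus and members of $\mathcal T$.

\subsection{Assembling the Blocks}

To apply Proposition~\ref{prop:local}, we first isolate the boundary of the target.

\begin{lemma}\label{lem:grid}
Let $n\ge1$ and let $g$ have $k$ monotone pieces. Every feasible density is dominated by one that takes at most $n+4$ positive values, is constant on the cells of a bounded grid with $O(kn)$ columns and at most $2n+1$ rows, and vanishes outside this grid. The finite sides of the boxes lie on grid lines. Each column has a \emph{critical cell} such that, up to null sets, the cells above it lie in $S$ and those below it lie outside $S$. The columns form at most $k$ consecutive groups, in each of which the row of the critical cell varies monotonically.
\end{lemma}

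We cut this grid into horizontal slabs of about $\sqrt n$ rows, subdivide dyadically near the critical cells, and cut at the corners of the boxes. Together with Section~\ref{sec:lower}, this gives our main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following hold for all $n\ge2$ and $k\ge1$, for problem \eqref{eq:dro} with $n$ boxes and a function $g$ with $k$ monotone pieces.
\begin{description}
\item[(1)] Every feasible density is dominated by a histogram with at most
\[
C\min\{n^2,\ n^{3/2}+kn\log n\}
\]
bins. The bound $Cn^2$ holds for every measurable $g$.
\item[(2)] There is a feasible instance that becomes infeasible, or has a strictly smaller optimal value, when restricted to densities of size less than $C^{-1}\bigl(n^{3/2}+n\min(k,n)\bigr)$.
\end{description}
In particular, $N(n,k)=\Theta(n^{3/2})$ for $k\le\sqrt n/\log n$, and $N(n,k)=\Theta(n^2)$ for $k\ge n$.
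\end{theorem}

\section{Conclusion}

For bivariate OU-DRO with $n$ box constraints and an epigraph target, the sharp number of steps per staircase is $n+1$. In the worst case, densities that approach the optimal value need order $n^2$ rectangles for general targets, and order $n^{3/2}$ for targets with boundedly many monotone pieces.

Two questions remain. For $k$ between $\sqrt n/\log n$ and $n$, our bounds can differ by a logarithmic factor. Also, the upper bound concerns the description of a solution and not the time needed to find it. It would be useful to know whether the small histograms can be computed without first forming the quadratic grid.

\begin{thebibliography}{99}

\bibitem[Fishburn et~al.(1990)]{FLRS}
P.~C. Fishburn, J.~C. Lagarias, J.~A. Reeds and L.~A. Shepp. Sets uniquely determined by projections on axes I. Continuous case. \emph{SIAM J. Appl. Math.} 50 (1990), 288--306.

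\bibitem[Gutmann et~al.(1991)]{GKRS}
S.~Gutmann, J.~H.~B. Kemperman, J.~A. Reeds and L.~A. Shepp. Existence of probability measures with given marginals. \emph{Ann. Probab.} 19 (1991), 1781--1797.

\bibitem[Lam, Liu and Singham(2024)]{LLS}
H.~Lam, Z.~Liu and D.~I. Singham. Shape-constrained distributional optimization via importance-weighted sample average approximation. arXiv:2406.07825, 2024.

\bibitem[Lam, Liu and Zhang(2021)]{LLZ}
H.~Lam, Z.~Liu and X.~Zhang. Orthounimodal distributionally robust optimization: Representation, computation and multivariate extreme event applications. arXiv:2111.07894, 2021.

\bibitem[Overmars and Yap(1991)]{OY}
M.~H. Overmars and C.-K. Yap. New upper bounds in Klee's measure problem. \emph{SIAM J. Comput.} 20 (1991), 1034--1045.

\bibitem[Popescu(2005)]{Popescu}
I.~Popescu. A semidefinite programming approach to optimal-moment bounds for convex classes of distributions. \emph{Math. Oper. Res.} 30 (2005), 632--657.

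\bibitem[Richter(1957)]{Richter}
H.~Richter. Parameterfreie Absch\"atzung und Realisierung von Erwartungswerten. \emph{Bl. Dtsch. Ges. Versicherungsmath.} 3 (1957), 147--162.

\bibitem[Schm\"udgen(2017)]{Schm}
K.~Schm\"udgen. \emph{The Moment Problem}. Springer, 2017.

\bibitem[Van Parys et~al.(2016)]{VanParys}
B.~P.~G. Van Parys, P.~J. Goulart and D.~Kuhn. Generalized Gauss inequalities via semidefinite programming. \emph{Math. Program.} 156 (2016), 271--302.

\bibitem[Winkler(1988)]{Winkler}
G.~Winkler. Extreme points of moment sets. \emph{Math. Oper. Res.} 13 (1988), 581--587.

\bibitem[Yang and Yang(2025)]{YY}
F.~Yang and K.~H. Yang. Multidimensional monotonicity and economic applications. arXiv:2502.18876, 2025.

\end{thebibliography}

\appendix
\section*{Appendix}

Appendices~\ref{app:steps} and~\ref{app:lower} prove the results of Sections~\ref{sec:steps} and~\ref{sec:lower}. Appendix~\ref{app:local} treats a single block, and Appendix~\ref{app:global} proves the main theorem. We use three classical facts.
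\begin{itemize}
\item \emph{Richter's theorem} \citep[Theorem~1.24]{Schm}. Given $m$ real integrable functions on a measure space, some nonnegative measure with at most $m$ atoms gives them the same integrals.
\item \emph{Chebyshev's integral inequality.} If $u$ is non-increasing and $v$ is non-decreasing on a bounded interval, and both are bounded, then replacing $u$ by its average does not decrease $\int uv$.
\item \emph{Gordan's alternative.} For a real matrix $M$, either $Mz=0$ for some nonzero $z\ge0$, or all entries of $M^{\top}\lambda$ are positive for some $\lambda$.
\end{itemize}

\section{Proofs for Section~\ref{sec:steps}}\label{app:steps}

\begin{proof}[Proof of Lemma~\ref{lem:levels}]
If $f(x,y)>t$, then $tx\le f_Y(0)$ and $ty\le f_X(0)$, so the level sets are bounded. Each of the $n+4$ functionals $\Phi$ in the objective and constraints of \eqref{eq:dro} satisfies $\Phi(f)=\int_0^\infty\Phi(\one_{\{f>t\}})\,dt<\infty$ by Tonelli's theorem. Apply Richter's theorem to these $n+4$ functions of $t$.
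\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rows}]
By Lemma~\ref{lem:levels} we may assume that $f$ is bounded and vanishes outside $[0,H)^2$, where $H$ exceeds all finite coordinates of the boxes. For each $x$, replace $f(x,\cdot)$ on each $[y_{j-1},y_j)$ by its average there. The result is OU. The total mass, the box masses and $f_X(0)$ are unchanged, and $f_Y(0)$ does not increase. The objective does not decrease, by Chebyshev's inequality.

Apply Lemma~\ref{lem:levels} again. Each selected level set meets each row in a rectangle that starts at $x=0$, or not at all. Deleting the right edges of these rectangles changes no mass and does not increase $f_X(0)$ or $f_Y(0)$. The nonempty sets that remain are nested staircases, and they give at most $n+4$ bins in each row.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:steps}]
(1) Take the histogram of Lemma~\ref{lem:rows} and a bounded grid, with the rows of that lemma, that covers its support and on whose cells it is constant. The functions on this grid that dominate the histogram form a nonempty polytope. Let $f$ maximize $\int yf(x,y)\,dx\,dy$ over it. Write $f$ as a positive combination of the indicators of its nonempty level sets, which are nested staircases.

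Suppose one of them, $K$, has at least $n+2$ steps. Then at least $n+1$ steps have height less than $H$. For each such step $e$, let $I_e$ be its horizontal extent, and let $J_e^+$ and $J_e^-$ be the vertical extents of the grid rows just above and below it. Put
\[
\Delta_e=\un{I_e\times J_e^+}-\un{I_e\times J_e^-}.
\]
Adding the first rectangle to $K$ gives a staircase, and so does removing the second. Hence, for any $z\ge0$ and small $\eta>0$, the function $f+\eta\sum_ez_e\Delta_e$ is a nonnegative combination of indicators of staircases, and is OU.

Each $\Delta_e$ integrates to zero on every vertical line. It leaves the total mass and $f_X(0)$ unchanged and does not increase $f_Y(0)$. Moreover $\int_S\Delta_e\ge0$ and $\int y\Delta_e>0$.

Let $M_{ie}=\int_{B_i}\Delta_e$. This entry can be positive only if step $e$ is at the height of the bottom of $B_i$, and negative only if it is at the height of the top. The steps have distinct heights, so for any $\lambda$ and any $i$ there is at most one $e$ with $\lambda_iM_{ie}>0$. Thus $M^{\top}\lambda$ has at most $n$ positive entries. By Gordan's alternative, $Mz=0$ for some nonzero $z\ge0$. The corresponding perturbation stays in the polytope and increases $\int yf$, a contradiction.

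So every level set has at most $n+1$ steps. Finally, maximize the objective over nonnegative weights on these sets, holding the $n+3$ constraint functionals fixed. An optimal vertex has at most $n+3$ positive weights.

(2) Put $T=n(n+1)/2$ and choose $L>\max(T,1/\varepsilon)$. Define
\begin{gather*}
K_0=\bigcup_{i=1}^n[0,L+i)\times[0,n+1-i),\qquad \delta=\varepsilon/|K_0|,\\
B_i=[L+i,\infty)\times[n-i,\infty)\quad(1\le i<n),\qquad B_n=[L,L+n]\times[0,n].
\end{gather*}
Require mass $0$ in $B_i$ for $i<n$ and mass $\delta T$ in $B_n$. Set $c=u_X=1$ and $u_Y=\delta(L+n)$. Let $S=[0,1]\times[0,\infty)$, so that $g=0$ on $[0,1]$ and $g=\infty$ elsewhere.

Choose $H>n$ so that $K_1=K_0\cup([0,1)\times[0,H))$ has area $1/\delta$. Since $|K_0\cap B_n|=T$ and $H\le|K_1|$, the density $\delta\one_{K_1}$ is feasible. Its objective value is at least $1-\delta|K_0|=1-\varepsilon$.

Now let $K$ be a staircase of width $w$ that avoids $B_1,\dots,B_{n-1}$. Up to a null set, $K\cap B_n\subset K_0$. We claim that
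\begin{equation}\label{eq:width}
|K\cap B_n|\le\frac{Tw}{L+n},
\end{equation}
with equality only if $w=L+n$ and $K\supset K_0$. This is clear if $w\le L$ or $w\ge L+n$. Otherwise $|K\cap B_n|\le T-(L+n-w)$, because $K_0$ has height at least one. Since $L+n>T$, this gives strict inequality in \eqref{eq:width}.

Let $f=\int\one_K\,d\mu(K)$ be a feasible mixture of staircases. Almost every $K$ avoids $B_1,\dots,B_{n-1}$. The left side of \eqref{eq:width} integrates to $\delta T$, and the right side to $Tf_Y(0)/(L+n)\le\delta T$. So equality holds for almost every $K$. Such a $K$ has $n-1$ steps of heights $n-1,\dots,1$ over $[L+1,L+n)$, and has height at least $n$ over $[0,L+1)$. If it has at most $n$ steps, its height is constant over $[0,L+1)$, and then $|K\cap S|\le|K|/(L+1)$. Integrating gives $\int_Sf\le1/(L+1)<\varepsilon$.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

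\begin{proof}[Proof of Lemma~\ref{lem:mixed}]
The mixed differences of $(f_{ij})$ are within $4/5$ of those of $F$, so at least $D$ of them are nonzero. Consider the cell masses of the indicator of a rectangle $I\times J$. Their mixed difference at $(i,j)$ is a product of two first differences. It vanishes unless $I$ has an endpoint in $(i,i+2)$ and $J$ has an endpoint in $(j,j+2)$. This leaves at most four values of $i$ and four of $j$. By linearity, a function of size $N$ has at most $16N$ nonzero mixed differences.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rooms}]
The array \eqref{eq:F} is positive and non-increasing, so $F$ is feasible. Let $f$ be feasible and put $E_{ij}=f_{ij}-F_{ij}$. Define
\[
w_{ij}=(i\bmod m)+(j\bmod m)-m+\tfrac12,\qquad\text{so that}\quad \tfrac12\le|w_{ij}|\le m .
\]
If $w_{ij}<0$, then $F_{ij}$ equals the value of $F$ in the lower-left cell of its room. Monotonicity of $f$ and the constraint on that cell give $E_{ij}\le\delta$. If $w_{ij}>0$, the upper-right cell gives $E_{ij}\ge-\delta$ in the same way. In both cases,
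\[
w_{ij}E_{ij}\ge|w_{ij}|\,(|E_{ij}|-2\delta).
\]
On the other hand, $w_{ij}$ is a function of $i$ plus a function of $j$, each bounded by $m$ in absolute value. The row and column constraints therefore give $\sum w_{ij}E_{ij}\le2m^3\delta$. Hence
\[
\tfrac12\max|E_{ij}|\le\sum|w_{ij}||E_{ij}|\le2m^3\delta+2m^5\delta\le\tfrac1{10}.
\]
The mixed difference of $F$ at $(i,j)$ is nonzero when $i+j\equiv-1$ or $-2\pmod m$. For each $0\le i\le m^2-2$, at least $2m-1$ indices $0\le j\le m^2-2$ have this property. Lemma~\ref{lem:mixed} finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:target}]
Let $F_{ij}=m-\lfloor(i+j)/2\rfloor$ for $0\le i<k$ and $0\le j<m$. This array is positive and non-increasing, and all its $(k-1)(m-1)$ mixed differences are nonzero. Call the set of cells with a given value of $F$ a \emph{band}. There are at most $m$ bands, and each is a path of adjacent cells that moves alternately right and down.

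Fix, at their values under $F$, the total mass, the masses of the $m$ rows $[0,k)\times[j,j+1)$, and the mass of one cell in each band. Take $u_X=F_X(0)$ and $u_Y=F_Y(0)$. A feasible $f$ has no mass outside the array.

Let $V(f)$ be the sum of $f_u-f_v$ over all pairs of adjacent cells in the same band, where $u$ is to the left of or below $v$. Each term is nonnegative. Since each band is connected and contains a cell of fixed mass,
\begin{equation}\label{eq:V}
\max|f_{ij}-F_{ij}|\le V(f).
\end{equation}
Write $-V(f)=\sum w_{ij}f_{ij}$, where $|w_{ij}|\le2$, and put
\[
\psi_{ij}=\frac{4j+2+w_{ij}}{4m}\in\Bigl[\frac jm,\frac{j+1}m\Bigr].
\]
For $x\in[i,i+1)$ let $g(x)$ be the least $j$ with $x\ge i+1-\psi_{ij}$, or $m$ if there is none. Let $g=0$ on $[k,\infty)$. Then $g$ is non-increasing on each of $[0,1),\dots,[k-2,k-1),[k-1,\infty)$. As $\psi_{ij}$ is non-decreasing in $j$, we have $S\cap Q_{ij}=[i+1-\psi_{ij},i+1)\times[j,j+1)$.

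A feasible $f$ is non-increasing in $x$ and has the same row masses as $F$, and $V(F)=0$. Therefore
\[
\int_Sf\le\sum\psi_{ij}f_{ij}=\int_SF-\frac{V(f)}{4m}.
\]
So $F$ is optimal, and a density within $1/(20m)$ of the optimum has $V(f)\le1/5$. Apply \eqref{eq:V} and Lemma~\ref{lem:mixed}.
\end{proof}

\section{Proofs for Section~\ref{sec:local}}\label{app:local}

\begin{proof}[Proof of Lemma~\ref{lem:layers}]
Start with $\theta_0=f_{11}$, $\pi_0=0$ and $\theta_1=f_{p1}$. Given $\theta_\ell$ with $\ell\ge1$, let $\pi_\ell=\#\{j:f_{1j}\ge\theta_\ell\}$. If $\pi_\ell=q$, stop and set $r=\ell$, $\theta_{r+1}=0$. Otherwise put
\[
\theta_{\ell+1}=\max(f_{p,\pi_\ell+1},\,f_{1q})\le f_{1,\pi_\ell+1}<\theta_\ell .
\]
Then $\pi_1\ge1$ and $\pi_{\ell+1}>\pi_\ell$, so the process stops. For $1\le\ell\le r$ we have $\theta_\ell\ge f_{1q}$, with equality exactly when $\pi_\ell=q$. Consequently
\begin{equation}\label{eq:theta}
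\theta_r=f_{1q},\qquad \theta_\ell=f_{p,\pi_{\ell-1}+1}\quad(1\le\ell<r).
\end{equation}

In layer $0$ we have $t>f_{p1}\ge f_{1q}$, and in layer $r$ we have $t<f_{1q}\le f_{p1}$. This proves (1).

In any other layer, $f_{1q}<t<f_{p1}$, so $i_t^-=0$ and $i_t^+=p$. Also $f_{p,\pi_\ell+1}<t<f_{p,\pi_{\ell-1}+1}$, which bounds $j_t^-$. The bounds on $j_t^+$ follow from $\theta_{\ell+1}<t<\theta_\ell$ and the definition of the pivots. This proves (2).

In (3), $f_{1j}>\theta_\ell$ gives $j\le\pi_\ell$. For $\ell\ge2$, the inequality $f_{pj}<\theta_{\ell-1}$ and \eqref{eq:theta} give $j>\pi_{\ell-2}$. For $\ell=1$ this last bound is trivial.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:plateaus}]
At most $2(p+q)$ plateaus contain a border cell. Call the others interior. The cells of a given value in a row are consecutive. So if an interior plateau of value $v$ meets row $j$, then
\[
0\le f_{pj}\le h_{pj}<v<h_{1j}\le f_{1j}\le f_{11},
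\]
and no other plateau of value $v$ meets that row. By Lemma~\ref{lem:layers}(3), the number of interior plateaus whose value is a threshold is at most $\sum_{\ell=1}^r(\pi_\ell-\pi_{\ell-2})\le2q$.

Suppose more than $p+q$ interior plateaus have values that are not thresholds. Some nonzero linear combination $\Delta$ of their indicators has zero integral over every row and column. For small $\eta>0$, both $h+\eta\Delta$ and $h-\eta\Delta$ are replacements. Indeed, border cells are untouched, and adjacent cells either share a plateau or have strictly ordered values. No entry crosses a threshold, so the slices \eqref{eq:slices} of these two replacements are distinct points of $\mathcal P$ whose midpoint is the chosen vertex. This is impossible. The three counts add up to at most $5(p+q)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exchange}]
Suppose (a) or (b) holds, and let $\ell$ be the layer. We will move mass from $P$ to $A$ and restore both marginals by transfers across segments of the two paths.

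\emph{The perturbation.} List in increasing order, as $\xi_0<\dots<\xi_u$, the abscissae of $A$ and $P$ and those of all vertical segments of either path that lie strictly between them. Define $\eta_0<\dots<\eta_v$ in the same way from ordinates and horizontal segments. Let $I_a=[\xi_{a-1},\xi_a)$ and $J_b=[\eta_{b-1},\eta_b)$.

For $0<a<u$ choose a vertical segment of one of the paths at $\xi_a$, and let $V_a$ be its vertical extent. Include the segment given by (a) or (b) among these choices. For $0<b<v$ choose a horizontal segment of one of the paths at $\eta_b$, and let $H_b$ be its horizontal extent. Define
\begin{align*}
\Delta={}&\un{I_1\times J_1}-\un{I_u\times J_v}
+\sum_{b=1}^{v-1}\bigl(\un{H_b\times J_{b+1}}-\un{H_b\times J_b}\bigr)\\
&+\sum_{a=1}^{u-1}\bigl(\un{I_{a+1}\times V_a}-\un{I_a\times V_a}\bigr).
\end{align*}
On integrating over $y$, the sum over $b$ vanishes, and the sum over $a$ telescopes and cancels the first two terms. The same happens, with the sums interchanged, on integrating over $x$. Thus $\Delta$ has zero integral over every row and column.

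\emph{Feasibility.} If the left and bottom sides of a grid rectangle lie on a path, rerouting the path along the other two sides adds the rectangle to its admissible set. If the top and right sides lie on the path, rerouting removes the rectangle. In both cases the new set is admissible.

Each end of a horizontal segment of either path lies on a vertical segment of that path or on a vertical side of its window. Since $A,P\in W_t\cap W_{t'}$, no such end has abscissa strictly between consecutive $\xi$'s. The analogous statement holds for vertical segments and the $\eta$'s. Hence the left and bottom sides of $I_1\times J_1$ lie on $\gamma_t$, and the top and right sides of $I_u\times J_v$ lie on $\gamma_{t'}$.

For $0<a<u$, the abscissa $\xi_a$ is strictly inside the horizontal range of both windows. So the chosen segment at $\xi_a$ is preceded and followed by horizontal segments, and these extend over $I_a$ and $I_{a+1}$ respectively. Thus $I_a\times V_a$ can be removed from the corresponding set, and $I_{a+1}\times V_a$ can be added. Likewise $H_b\times J_b$ can be removed and $H_b\times J_{b+1}$ can be added. It follows that $\Delta$ is a finite sum
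\[
\Delta=\sum_\nu c_\nu\,(\one_{K'_\nu}-\one_{K_{t_\nu}}),\qquad c_\nu>0,\quad t_\nu\in\{t,t'\},
\]
where each $K'_\nu$ is $t_\nu$-admissible.

By \eqref{eq:slices}, $h^\ell=\int_{\theta_{\ell+1}}^{\theta_\ell}\one_{\{h>s\}}\,ds$. Both $\{h>s\}$ and $W_s$ are constant for $s$ near $t$, and for $s$ near $t'$. For small $\epsilon>0$, choose disjoint intervals of levels of length $\epsilon c_\nu$ near $t_\nu$, and on them substitute $K'_\nu$ for $\{h>s\}$. This represents $h^\ell+\epsilon\Delta$ and $h+\epsilon\Delta$ as integrals of indicators of admissible sets. So $h^\ell+\epsilon\Delta$ is monotone with values in $[0,\theta_\ell-\theta_{\ell+1}]$, and $h+\epsilon\Delta$ satisfies the border inequalities. Changing $h^\ell$ to $h^\ell+\epsilon\Delta$ therefore gives a point of $\mathcal P$.

\emph{Improvement.} The first objective is unchanged because $\int\Delta=0$. The moments of the other layers are also unchanged. Call a row central if it lies between the ordinates of $A$ and $P$. In a noncentral row, only the sum over $a$ contributes to $\Delta$, and each of its terms moves mass to the right. So $M_{\ell j}$ does not decrease in any noncentral row $j$, and it increases strictly if that row is covered by some $V_a$.

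In case (a), the distinguished segment precedes $P$ on $\gamma_{t'}$, so it covers a row above $P$. As $A$ is on or above the pivot, this row is farther from the pivot than every central row. In case (b), the distinguished segment follows $A$ on $\gamma_t$, so it covers a row below $A$. This row is again farther from the pivot than every central row. In both cases, the first objective in our list that changes has increased. This contradicts the choice of the vertex.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Let $h$ be the selected replacement. A \emph{jump edge} is an interior grid edge across which $h$ changes. Let $G$ be the plane graph formed by the jump edges and the edges of $\partial Q$. Its bounded faces are the plateaus, and all its vertices have degree at least two. Call a vertex of degree at least three a \emph{junction}. By Euler's formula, $\sum(\deg-2)$ is less than twice the number of bounded faces. So Lemma~\ref{lem:plateaus} shows that there are $O(p+q)$ junctions.

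A \emph{bend} is a vertex interior to $Q$ with exactly two jump edges, one horizontal and one vertical. A \emph{ledge} is a horizontal line segment of $G$ that joins two bends and contains no junction. From any bend, follow its horizontal edge to the first junction or bend. Each junction is reached at most twice, so all but $O(p+q)$ bends are ends of ledges. We now show that there are $O(p+q)$ ledges.

Along a ledge, $h$ has one value just above and one larger value just below. The ledge lies on $\gamma_t$ exactly when $t$ is between these values, and this holds for some $t\in\mathcal T$. On every such path the ledge is a segment, its left end is an inner corner, and its right end is an outer corner. Distinct ledges are disjoint. We count, for each layer, the ledges that lie on some path of that layer.

\emph{Layer $0$.} The windows are $[0,i_t^+]\times[0,j_t^+]$, and they grow as $t$ decreases. Let $t>t'$ be consecutive members of $\mathcal T$ in this layer. Let a ledge with left end $Z$ and right end $P$ lie on $\gamma_{t'}$ but not on $\gamma_t$. We claim that $P\notin W_t$.

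Suppose $P\in W_t$. The value just below the ledge is less than $t$. Since $Z$ is a bend, the cell to its lower left has the same value. This cell lies in $W_t$ and outside $K_t$. Among the cells outside $K_t$ that are weakly below and to the left of it, choose a minimal one. Its lower-left vertex $A$ is an inner corner of $\gamma_t$, and $A<Z$. Both $A$ and $P$ lie in $W_t\subset W_{t'}$, the pivot is line $0$, and $\gamma_{t'}$ has a vertical segment ending at $Z$. This contradicts Lemma~\ref{lem:exchange}(a), and proves the claim.

The outer corners of one path have distinct abscissae and distinct ordinates. So $\gamma_{t'}$ carries at most $(i_{t'}^+-i_t^+)+(j_{t'}^+-j_t^+)$ ledges that are not on $\gamma_t$. The path of the largest level $t$ carries at most $i_t^+$ ledges. Summing gives at most $p+q$ ledges in this layer.

\emph{Layer $r$.} The windows are $[i_t^-,p]\times[j_t^-,q]$, and they grow as $t$ increases. Let $t>t'$ be consecutive, and let a ledge with left end $A$ and right end $Z$ lie on $\gamma_t$ but not on $\gamma_{t'}$. Suppose $A\in W_{t'}$. Then the cell to the upper right of $Z$ lies in $W_{t'}$ and in $K_{t'}$. A maximal cell of $K_{t'}$ weakly above and to the right of it gives an outer corner $P>Z$ of $\gamma_{t'}$. As the pivot is line $q$, this contradicts Lemma~\ref{lem:exchange}(b). So $A\notin W_{t'}$, and the same telescoping sum gives at most $p+q$ ledges.

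\emph{Layers $0<\ell<r$.} By Lemma~\ref{lem:layers}(2), all windows have full width and meet the pivot. Let $m_\ell$ be the number of members of $\mathcal T$ in the layer. At most $m_\ell$ of its ledges lie on the pivot.

Consider a ledge on $\gamma_t$ that lies on a line $j>\pi_\ell$. From its right end, which has abscissa less than $p$, the path descends to an inner corner $A$. For each $t$, at most one such descent ends strictly below the pivot. Suppose instead that $A$ is on or above the pivot. If another ledge on line $j$, lying on a path $\gamma_{t'}$ of this layer, were farther right, then its right end $P$ would satisfy $A<P$. Its left end would give a vertical segment of $\gamma_{t'}$ with abscissa strictly between those of $A$ and $P$. Both windows contain $[0,p]\times[\pi_\ell,j]$, so this contradicts Lemma~\ref{lem:exchange}(a). Thus, with at most $m_\ell$ exceptions, each ledge of the layer above the pivot is the rightmost ledge of the layer on its line.

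For a ledge below the pivot, consider the outer corner $P$ from which its path descends to its left end. For each path, at most one such $P$ is strictly above the pivot. In all other cases, Lemma~\ref{lem:exchange}(b) rules out a ledge of the layer farther left on the same line, by taking $A$ to be the left end of that ledge.

All paths of the layer lie between lines $\pi_{\ell-1}$ and $\pi_{\ell+1}$. So the layer has at most $3m_\ell+\pi_{\ell+1}-\pi_{\ell-1}$ ledges. The sum over $0<\ell<r$ is at most $3\,\#\mathcal T+2q=O(p+q)$.

\emph{Bins.} We have shown that there are $O(p+q)$ bends and junctions. Divide each row into maximal runs of equal entries, and merge vertically adjacent runs that have the same extent and value. This partitions $Q$ into rectangles on which $h$ is constant. At most $p$ of them touch the bottom of $Q$, and at most $q$ have full width.

We claim that the closed bottom side of any other rectangle contains a bend or a junction. One end of this side is interior to $Q$ and has a jump edge going up. If the claim failed, no horizontal jump edge would meet this end. Moving along the side, no vertical jump edge could then leave it downward before the other end, and the side would contain no jump edge. At each end interior to $Q$, the vertical jump edge would continue downward. The run just below would thus have the same extent and value, and would have been merged. This proves the claim. A vertex lies on at most two bottom sides, so there are $O(p+q)$ rectangles.
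\end{proof}

\section{Proof of the Main Theorem}\label{app:global}

\begin{proof}[Proof of Lemma~\ref{lem:grid}]
Let $f$ be the histogram from Lemma~\ref{lem:rows}, supported in $[0,H)^2$ with $H$ as in the proof of that lemma. Define $j(x)$ by $g(x)\in[y_{j(x)-1},y_{j(x)})$, with $j(x)=q$ if $g(x)\ge H$. Within $[0,H]$, draw vertical lines at the abscissae of the boxes, the ends of the monotone pieces of $g$, and the jumps of $j(x)$. On each piece where $g$ is non-decreasing, the function $x\mapsto f(x,y_{j(x)-1})$ is non-increasing and has at most $n+5$ values. Draw lines at its jumps as well. This gives $O(kn)$ columns. In the interior of each column $j(x)$ is constant, and we take the cell in this row as the critical cell.

Average $f$ horizontally over each column. The result is OU. The total mass, the box masses and $f_Y(0)$ are unchanged, and $f_X(0)$ does not increase. The objective can change only in critical cells. On a piece where $g$ is non-decreasing, $f$ was already constant almost everywhere on each critical cell. On a piece where $g$ is non-increasing, $\one_S$ is non-decreasing in $x$, so the objective does not decrease by Chebyshev's inequality. A final application of Lemma~\ref{lem:levels} leaves at most $n+4$ positive values and keeps the function constant on cells.
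\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(1) The quadratic bound is Lemma~\ref{lem:rows}. For the other bound, take the density and grid of Lemma~\ref{lem:grid}. The \emph{cost} of a block is its number of columns plus its number of rows. A block is \emph{plain} if, up to a null set, it lies inside $S$ or outside $S$. It is \emph{crossed} if it contains the critical cell of each of its columns.

Put $s=\lceil\sqrt n\,\rceil$ and divide the rows into $O(\sqrt n)$ slabs of at most $s$ consecutive rows. In each slab, divide each of the $k$ groups of columns according to whether the critical cell is below, within or above the slab. This gives at most two plain blocks and one crossed block per slab and group.

\emph{Coarsening.} Inside each of these plain blocks, retain a vertical grid line only if it is at an abscissa of a box, or if the density jumps across it in the first or last row of the slab. Average horizontally between retained lines. The first and last rows of the block do not change, its first column does not increase, and its last column does not decrease. So the density remains OU and does not increase on the axes. The total mass, box masses and objective are unchanged. A row has at most $n+4$ jumps, so at most $2n+2(n+4)$ lines are retained in each slab. The total cost of the coarsened blocks is therefore
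\[
O(\sqrt n)\cdot O(n+ks)=O(n^{3/2}+kn).
\]

\emph{Subdivision.} Each column belongs to one crossed block, and each row to at most $k$. So the crossed blocks have total cost $O(kn)$. Cut a crossed block with at least two rows into a lower and an upper half, as equally as possible. By monotonicity, one vertical cut separates the columns whose critical cells lie in different halves. This produces at most two crossed blocks and at most two plain blocks. Each of these two pairs has total cost at most that of the parent.

Repeat this on all crossed blocks for $\lceil\log_2s\rceil$ rounds. The new plain blocks have total cost $O(kn\log n)$. Each remaining crossed block has one row, and together they have $O(kn)$ cells. We keep these cells as bins.

\emph{Removing corners.} Whenever a corner of a box is interior to a plain block, cut that block vertically through the corner. The cut follows a grid line of the block and raises the total cost by at most $s$. There are at most $4n$ such cuts. The plain blocks now have total cost $O(n^{3/2}+kn\log n)$, and none has a box corner in its interior. Consequently each box meets each plain block, up to a null set, in a union of full rows or a union of full columns of the block, possibly empty.

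Apply Proposition~\ref{prop:local} to the plain blocks one at a time. By the border inequalities, the density stays OU, and $f_X(0)$ and $f_Y(0)$ do not increase. Row and column masses are preserved in each block, so the total mass, the box masses and the objective are preserved. The result is a dominating histogram with $O(n^{3/2}+kn\log n)$ bins.

(2) Constraints may be repeated, so an instance with fewer than $n$ boxes is also an instance with $n$. For $n\ge16$, Proposition~\ref{prop:rooms} with $m=\lfloor\sqrt n/2\rfloor$ and any monotone $g$ gives a lower bound of order $n^{3/2}$. For $k\ge2$, Proposition~\ref{prop:target} with $m=\lfloor n/2\rfloor$ and $\min(k,m)$ pieces gives a lower bound of order $n\min(k,n)$. For $k=1$ this second term is smaller than the first. The larger of the two bounds is at least half their sum. The cases $n<16$ follow by enlarging $C$, since a density of positive mass has size at least one.
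\end{proof}

\end{document}
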